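# Partial Coherence Graphs for High-Dimensional Point Processes without Sparsity or Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity between simultaneously recorded neurons is often summarised by the inverse spectral density matrix of a multivariate point process. Existing guarantees for recovering its graph from $m$ trials in dimension $p$ need a small degree, an incoherence condition and infinitely long trials. We remove all three requirements. The only structural quantity we keep is the ratio $K$ of the largest absolute row sum of the spectral density matrix to its smallest eigenvalue. If $K\le 9$, all entries of the inverse can be estimated at rate $\sqrt{\log p/m}$, up to spectral leakage, as soon as $m\gtrsim\log p$, however dense the graph. If $K>9$, the minimax rate is $(\log p/m)^{\gamma}$, where $\gamma<1/2$ solves $\max_{u>0}\sinh(\gamma u)/\cosh u=(K-1)^{-1/2}$. We also determine how the rate improves when the degree or the row sums of the inverse are restricted. One polynomial-time estimator attains all of these rates. The matching lower bounds come from Cox processes and apply to every procedure based on the spike times.

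**Keywords** Partial coherence; Multivariate point process; Inverse spectral density matrix; Minimax rate.

## 1 Introduction

Let $\mathbf N(t)=(N_1(t),\dots,N_p(t))'$ be a stationary point process with intensity vector $\boldsymbol\Lambda$ and covariance density matrix $\boldsymbol\mu(\cdot)$. Its spectral density matrix (Bartlett, 1963) is

$$S(\omega)=\frac1{2\pi}\Big\{\operatorname{diag}(\boldsymbol\Lambda)+\int e^{-i\omega t}\boldsymbol\mu(t)\,dt\Big\}.$$

We fix $\omega$ and write $S=S(\omega)$ and $\Theta^*=S^{-1}$. The partial coherence of components $q$ and $r$ is $|\Theta^*_{qr}|^2/(\Theta^*_{qq}\Theta^*_{rr})$. The pairs $q\ne r$ for which it is non-zero form the edge set $E$ of the partial coherence graph.

Let $\|\cdot\|_\infty$ denote the largest modulus of an entry, and $|||\cdot|||_\infty$ the largest absolute row sum. Let $\mathcal M$ be the support of $\Theta^*$, let $d$ be the largest number of non-zero entries in a row of $\Theta^*$, and put

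$$\kappa_S=|||S|||_\infty,\qquad \kappa_\Gamma=|||\{(S\otimes S)_{\mathcal{MM}}\}^{-1}|||_\infty .$$

Pinkney et al. (2024) estimate $\Theta^*$ from $m$ trials by a Lasso-penalised Whittle likelihood. Their main result, Proposition 3.3, builds on Ravikumar et al. (2011). It bounds the elementwise error by a multiple of $\kappa_\Gamma\lambda$, where $\lambda\asymp\sqrt{\log p/m}$, and shows that the estimated graph has no false edges and contains all edges above that level. It requires an incoherence condition and $m\gtrsim d^2\log p$, with a constant that grows with $\kappa_S$ and $\kappa_\Gamma$. It is proved in the limit of infinitely long trials, where the Fourier coefficients are Gaussian.

For time series, Deb et al. (2024, 2026) and Wang et al. (2026) give finite-sample analyses of related estimators, again under incoherence. Constrained $\ell_1$ minimisation avoids incoherence, at the price of a bound on $|||\Theta^*|||_\infty$ (Cai et al., 2011; Fiecas et al., 2019). The sharpest comparable result known to us concerns independent Gaussian vectors whose covariance has bounded eigenvalues. If $R$ is the suitably scaled row-sum norm of $\Theta^*$, then Theorem 3 of Ren et al. (2015) gives the elementwise rate

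$$\lambda\min\{R,\ 1+d\lambda\}.\tag{1}$$

All of these results restrict the inverse, which is the unknown object.

We show that no such restriction is needed. Let $K$ bound the ratio of $\kappa_S$ to the smallest eigenvalue of $S$. This ratio is bounded whenever $\kappa_S$ and $\kappa_\Gamma$ are. We prove that the minimax rate is

$$\lambda\,\min\big\{\lambda^{-1},\ R^{1/(1-\gamma)},\ 1+d\lambda\big\}^{1-2\gamma}\tag{2}$$

for an explicit exponent $\gamma=\gamma(K)\in(0,1/2]$. For every finite $K$, the powers of $R$ and of $1+d\lambda$ in (2) are strictly smaller than in (1), and (2) tends to zero with $\lambda$ even when $d$ and $R$ are arbitrary. Moreover $\gamma=1/2$ exactly when $K\le9$. In that case the rate of Pinkney et al. holds with no dependence on $d$ or $\kappa_\Gamma$. Our results hold for trials of finite length and need only four moments.

## 2 Preliminaries

### 2.1 The Fourier Transform of a Finite Trial

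We observe $m$ independent copies of $\mathbf N$ on $(0,L]$, with $p\ge2$. Let $\omega=2\pi f/L$ for an integer $f\ge1$. Each trial gives an independent copy of the centred vector

$$X=(2\pi L)^{-1/2}\int_0^L e^{-i\omega t}\,d\mathbf N(t).$$

These are the coefficients of Pinkney et al. when each taper covers one trial. We make two assumptions, with known constants $\underline k$, $K$ and $\nu$.

**B1.** The smallest eigenvalue of $S$ is at least $\underline k>0$, and $\kappa_S\le K\underline k$.

**B2.** $\mathbb E|v^HX|^4\le\nu^2\underline k^2\|v\|_2^4$ for all $v\in\mathbb C^p$.

At finite $L$, the matrix $S_L=\mathbb E XX^H$ may differ from $S$. We measure this spectral leakage by

$$b=\|S_L-S\|_2/\underline k .$$

In the Gaussian limit, $b=0$ and B2 follows from B1 with $\nu=\sqrt3K$. At finite $L$, both quantities are controlled by cumulants. Let $c_{qrll'}$ be the total variation of the reduced fourth-order cumulant measure of $(N_q,N_r,N_l,N_{l'})$, and let $\kappa_4=\max_q\sum_{r,l,l'}c_{qrll'}$.

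**Proposition 2.1.** *Leakage and Fourth Moments.* Under B1,

$$b\le\frac1{2\pi\underline kL}\max_q\sum_r\int|t\,\mu_{qr}(t)|\,dt,$$

and B2 holds with $\nu^2=3(K+b)^2+\kappa_4/(4\pi^2\underline k^2L)$.

*Proof.* See the Supplementary Material, Section S.1. ∎

### 2.2 The Median Periodogram

Fourier coefficients of a point process are not sub-Gaussian, so we use the median-of-means device of Nemirovsky and Yudin (1983). Take $G$ disjoint groups of $n$ trials, and average $XX^H$ within each group to get periodograms $\hat S^{(1)},\dots,\hat S^{(G)}$. Let $\hat S[u,v]$ be the median of the numbers $u^H\hat S^{(g)}v$, taken separately in the real and imaginary parts. For even $G$ we take the midpoint of the two central values. Write $\hat S[v]$ for the vector with entries $\hat S[e_r,v]$.

**Proposition 2.2.** *Deviation Bound for the Median Periodogram.* Under B2, for fixed $u,v\in\mathbb C^p$,

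$$\mathbb P\Big\{|\hat S[u,v]-u^HS_Lv|>3\nu\underline k\,\|u\|_2\|v\|_2/\sqrt n\Big\}\le e^{-G/8}.$$

*Proof.* See Section S.2. ∎

## 3 Multiscale Spectral Estimation

For $0<\gamma\le1/2$, define

$$\psi(\gamma)=\max_{u>0}\frac{\sinh(\gamma u)}{\cosh u}.$$

This function is continuous and strictly increasing, and $\psi(0+)=0$. Substituting $y=\sinh(u/2)$ gives $\psi(1/2)=\max_y y/(1+2y^2)=8^{-1/2}$. From now on, $\gamma$ and $a$ are fixed by

$$\gamma=\tfrac12\ \text{ if }K\le9,\qquad \psi(\gamma)=(K-1)^{-1/2}\ \text{ if }K>9,\qquad a=\frac2{1+\gamma}\in[4/3,2).\tag{3}$$

For example, $\gamma=1/3$ at $K=10+6\sqrt3$, and $\gamma\asymp K^{-1/2}$ for large $K$.

Our starting point is that B1 forces the entries of $\Theta^*$ to decay when they are sorted by size. Define the closed convex set

$$\mathcal B=\Big\{v\in\mathbb C^p:\ \|v\|_2\le1,\ \ \sum_{r\in I}|v_r|\le40|I|^{1-1/a}\ \text{ for all }I\subseteq\{1,\dots,p\}\Big\}.$$

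**Proposition 3.1.** *Decay of the Inverse Spectrum.* Under B1, every column $\theta$ of $\underline k\Theta^*$ belongs to $\mathcal B$. For all $\delta>0$ it satisfies

$$\#\{r:|\theta_r|>\delta\}\le19\,\delta^{-a},\qquad \sum_r\min(|\theta_r|,\delta)^2\le26\,\delta^{2-a}.$$

*Proof.* See Section S.3. ∎

Bounded row sums need not survive inversion (Tessera, 2010), whereas invertibility on $\ell_2$ always extends to some nearby exponents (Shneiberg, 1974). Proposition 3.1 identifies the exact exponent for $K\ge9$, as Section 4 shows. The proof tests the equation $S\theta=\underline ke_q$ against a power of $|\theta|$ and reduces to a two-point inequality. This method is familiar from the $L^p$ theory of symmetric semigroups (Liskevich and Perelmuter, 1995).

The decay is too slow to be used on its own. At $K=9$ it gives a best $k$-term approximation error of order $k^{-1/4}$, while root-$m$ estimation under approximate sparsity alone requires decay faster than $k^{-1/2}$ (Bradic et al., 2019). We therefore use the row sums of $S$ a second time. To estimate $Sv$, we split $v$ into pieces with entries of comparable size, and threshold the image of each piece at its own noise level. This is a statistical version of the blockwise matrix–vector product and thresholded Richardson iteration of Cohen et al. (2001, 2002). As in robust gradient descent (Prasad et al., 2020), each step uses fresh data.

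Divide every Fourier coefficient by $\underline k^{1/2}$. Fix $\tau\ge1$, assume $m\ge1000\tau\log p$, and put

$$G=\lceil8(\tau+6)\log p\rceil,\qquad t_*=\lfloor(m/2G)^{1/3}\rfloor\ge2 .$$

For $t=1,\dots,t_*$, batch $t$ consists of $tG$ groups of $n_t=\lfloor m/(2Gt^3)\rfloor$ trials. The batches are taken to be disjoint, which is possible because $\sum_t1/(2t^2)<1$. Let $\hat S_t$ be the median periodogram of batch $t$, and let $\lambda_t=3\nu/\sqrt{n_t}$.

Let $\mathcal T_\delta(z)_r=(1-\delta/|z_r|)_+z_r$ denote soft thresholding, and let $\Pi$ be the Euclidean projection onto $\mathcal B$. Given $J\ge0$, write $v\in\mathcal B$ as $v^{(0)}+\dots+v^{(J)}$. For $j<J$, the piece $v^{(j)}$ keeps the entries with modulus in $(2^{-j-1},2^{-j}]$, and $v^{(J)}$ keeps the rest. Put

$$\mathcal A_t(v)=\sum_{j<J}\mathcal T_{\delta_j}\big(\hat S_t[v^{(j)}]\big)+\hat S_t[v^{(J)}],\qquad \delta_j=\lambda_t\|v^{(j)}\|_2 .$$

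**Definition 3.1.** *Multiscale Spectral Estimator.*

1. For each $q$ and each integer $0\le J\le2\log_2p$, start from $v=0$. For $t=t_*,t_*-1,\dots,3$, update
$$v\leftarrow\Pi\,\mathcal T_{\delta_J/K}\big(v+K^{-1}\{e_q-\mathcal A_t(v)\}\big).\tag{4}$$
Call the result $v_{q,J}$.
2. Let $\hat v_q$ minimise $\hat S_2[v,v]-2\operatorname{Re}(e_q^Hv)$ among the candidates $v_{q,J}$.
3. Set $\hat\Theta_{qr}=\underline k^{-1}\{e_q^H\hat v_r+\hat v_q^He_r-\hat S_1[\hat v_q,\hat v_r]\}$.

Step 3 is the bias correction of Janková and van de Geer (2015). The estimator does not use $d$, $\kappa_\Gamma$ or $b$.

The sum of the $k$ largest moduli of $v$ equals $\min_y\{ky+\sum_r(|v_r|-y)_+\}$. Each projection is therefore a second-order cone program with $O(p^2)$ variables, and $O(pm^{1/3}\log p)$ of them are needed. We treat these programs as solved exactly.

### 3.1 Error Bounds for the Multiscale Spectral Estimator

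Define

$$\lambda=\sqrt{\tau\log p/m},\qquad R=\max\{1,\ \underline k\,|||\Theta^*|||_\infty\},$$

$$M=\min\{\lambda^{-1},\ R^{1/(1-\gamma)},\ 1+d\lambda\},\qquad \varepsilon=\lambda M^{1-2\gamma}.\tag{5}$$

Thus $\lambda\le\varepsilon\le\lambda^{2\gamma}$. Throughout, $C$ and $c$ are positive constants that depend only on $K$ and $\nu$.

**Proposition 3.2.** Under B1–2 and with $m\ge1000\tau\log p$, with probability at least $1-p^{-\tau}$,

$$\max_q\|\hat v_q-\underline k\Theta^*e_q\|_2^2\le C(\varepsilon+b).$$

*Proof.* See Section S.4. ∎

### 3.2 Recovery of Partial Coherence Graphs

We can now state the main result.

**Proposition 3.3.** *Recovery without Sparsity or Incoherence.* Assume B1–2, and let $\tau\ge1$ and $m\ge1000\tau\log p$. With probability at least $1-p^{-\tau}$, the following hold.

(a) The elementwise error satisfies
$$\|\hat\Theta-\Theta^*\|_\infty\le\frac C{\underline k}(\varepsilon+b)\le\frac C{\underline k}\Big\{\Big(\frac{\tau\log p}m\Big)^{\gamma}+b\Big\}.$$

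(b) For any $\Delta\ge C(\varepsilon+b)/\underline k$, the set $\{(q,r):q\ne r,\ |\hat\Theta_{qr}|>\Delta\}$ is contained in $E$. It contains every edge with $|\Theta^*_{qr}|>2\Delta$.

(c) If all other off-diagonal entries of $\hat\Theta$ are set to zero, the error is at most $2\Delta\sqrt{p+|E|}$ in Frobenius norm and at most $2d\Delta$ in spectral norm.

*Proof.* See Section S.5. ∎

The next lemma links our conditions to those of Pinkney et al.

**Lemma 3.1.** For every positive definite $S$, $\ |||\Theta^*|||_\infty\le\kappa_S\kappa_\Gamma$.

*Proof.* The vector $z=\Theta^*e_q\otimes e_q$ is supported on $\mathcal M$, and $(S\otimes S)z=e_q\otimes Se_q$ has $\ell_1$ norm at most $\kappa_S$. The matrix $\{(S\otimes S)_{\mathcal{MM}}\}^{-1}$ is Hermitian, so its absolute column sums are at most $\kappa_\Gamma$. Hence $\|\Theta^*e_q\|_1=\|z\|_1\le\kappa_S\kappa_\Gamma$. ∎

Take $\underline k$ to be the smallest eigenvalue of $S$. By the lemma, B1 holds for any $K\ge\kappa_S^2\kappa_\Gamma$, and $\varepsilon/\underline k\le\kappa_S\kappa_\Gamma\lambda$. So for bounded $\kappa_S$ and $\kappa_\Gamma$, in the Gaussian limit, we recover both conclusions of their Proposition 3.3 up to constants. We do so without incoherence, and with $m\gtrsim\log p$ in place of $m\gtrsim d^2\log p$. Part (c) then gives the Frobenius rate of their Proposition 3.2, which was proved for $m\gtrsim(p+|E|)\log p$.

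Our proofs use only that the vectors $X$ are independent and identically distributed, so they also cover Gaussian graphical models. In that setting Ren et al. (2015) state their bound as $\lambda\max(1,\lambda s_\lambda)$, where $s_\lambda=\max_q\sum_r\min(1,\underline k|\Theta^*_{qr}|/\lambda)$. Section S.4 shows that $R$ may be replaced by $\max(1,\lambda s_\lambda)$ in (5). Under B1 we therefore lower the power of this factor from $1$ to $(1-2\gamma)/(1-\gamma)$. This does not conflict with their lower bound, whose class allows unbounded $\kappa_S$.

## 4 Layered Cox Processes and Optimality

The extremal examples are chains of geometrically growing populations of neurons, in which adjacent populations share a latent oscillation.

**Proposition 4.1.** *Sharpness of the Decay.* Let $K\ge9$ and $\underline kL\ge13K$. There is a $\beta=\beta(K)>1$ with the following property. For every $n\ge0$, some stationary Cox process with $p\asymp\beta^{2n}$ components satisfies B1–2 with $\nu=200K$ and $b=0$, and one column of $\underline k\Theta^*$ has $\lfloor\beta^{2n}\rfloor$ entries of modulus at least $c\beta^{-n(1+\gamma)}$.

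*Proof.* See Section S.6. ∎

Take $K=9$ and $\underline k=1$. This process has $R\gtrsim p^{1/4}$, $d\asymp p$ and, by Lemma 3.1, $\kappa_\Gamma\gtrsim p^{1/4}$. The condition of Pinkney et al. then asks for $m\gg p^2$, while Proposition 3.3 gives rate $\lambda$ once $m\gtrsim\log p$.

Alternatively, choose $n$ with $\beta^{-3n/2}\asymp\lambda$ and add independent Poisson components. Then $s_\lambda\gtrsim\lambda^{-4/3}$, so the bound of Ren et al. is no better than $\lambda^{2/3}$. Ours is again $\lambda$.

Let $\mathcal P(K,d,R)$ be the class of stationary point processes that satisfy B1–2 with $\nu=200K$ and $b=0$, have at most $d$ non-zero entries in each row of $\Theta^*$, and have $\underline k|||\Theta^*|||_\infty\le R$. The values $d=\infty$ and $R=\infty$ are allowed.

**Proposition 4.2.** *Minimax Lower Bound.* Fix $K>1$. There are $c>0$ and $p_0$, depending only on $K$, such that the following holds. Let $p\ge p_0$, $\log p\le m\le p^{1/3}$, $d\ge2$, $R\ge2$ and $\underline kL\ge13K$. Define $\varepsilon$ by (5) with these $d$ and $R$ and with $\tau=1$.

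(a) Every estimator $\tilde\Theta$ based on the spike times of all $m$ trials satisfies
$$\sup_{\mathcal P(K,d,R)}\mathbb P\{\underline k\|\tilde\Theta-\Theta^*\|_\infty\ge c\varepsilon\}\ge1/3 .$$

(b) For every estimator of the edge set, there is a process in $\mathcal P(K,d,R)$ under which, with probability at least $1/3$, it includes a non-edge or omits an edge with $\underline k|\Theta^*_{qr}|>c\varepsilon$.

*Proof.* See Section S.7. As in Ren et al. (2015), we hide a random set of weakly coupled coordinates. Here that set joins the far ends of two layered chains. ∎

Thus (2) is the minimax rate for $1000\log p\le m\le p^{1/3}$. There is no logarithmic gap, even at $K=9$. With no restriction on $\Theta^*$, the rate $\sqrt{\log p/m}$ is attainable if and only if $K\le9$. When $K>9$ and only the degree is restricted, that rate requires $m\gtrsim d^2\log p$ as $\lambda\to0$.

## 5 Discussion

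Row sums of the spectral density matrix entered earlier analyses as a technical constant. We have shown that, together with the smallest eigenvalue, they determine how well partial coherence graphs can be estimated. Sparsity improves the elementwise rate only when their ratio exceeds nine.

The results have limits. They concern a new estimator and make no claim about the Lasso-penalised Whittle likelihood. Our constants depend on $K$ and $\nu$ and have not been optimised, so the comparisons above are for fixed values of these quantities. The threshold in Proposition 3.3(b) requires upper bounds on $b$ and $M$, although $M\le1/\lambda$ is always available. We have not studied numerical performance.

Natural next steps are a data-driven choice of $\underline k$, $K$ and $\nu$, and an extension to dependent windows cut from a single finite recording.

---

# Supplementary Material

## S.1 Proof of Proposition 2.1

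By stationarity,

$$S-S_L=\frac1{2\pi}\int\min(1,|t|/L)\,e^{-i\omega t}\boldsymbol\mu(t)\,dt .$$

The spectral norm of a Hermitian matrix is at most its largest absolute row sum. This gives the bound on $b$, and also $\|S_L\|_2\le(K+b)\underline k$.

For the centred variable $Y=v^HX$,

$$\mathbb E|Y|^4=\operatorname{cum}(Y,\bar Y,Y,\bar Y)+2(\mathbb E|Y|^2)^2+|\mathbb EY^2|^2 .$$

The last two terms total at most $3(K+b)^2\underline k^2\|v\|_2^4$. The cumulant is at most $(2\pi L)^{-2}L\sum|v_qv_rv_lv_{l'}|\,c_{qrll'}$. The array $c_{qrll'}$ is symmetric, so the inequality of arithmetic and geometric means bounds the sum by $\kappa_4\|v\|_4^4\le\kappa_4\|v\|_2^4$. ∎

## S.2 Proof of Proposition 2.2

Let $\sigma=\nu\underline k\|u\|_2\|v\|_2$. By Cauchy–Schwarz and B2, $\mathbb E|u^HXX^Hv|^2\le\sigma^2$. By Chebyshev's inequality, each group average lies within $2\sigma/\sqrt n$ of $u^HS_Lv$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups do so, except with probability at most $e^{-G/8}$. Both medians then have error at most $2\sigma/\sqrt n$, and $2\sqrt2<3$. ∎

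## S.3 Proof of Proposition 3.1

In Sections S.3–S.5 we rescale so that $\underline k=1$. Then $P=S-\mathbb I$ is positive semidefinite and has absolute row sums at most $K-1$. Put $x=\psi(\gamma)^2$, so that $(K-1)x\le1$ by (3).

**A quadratic inequality.** Let $\theta=\Theta^*e_q$. Clearly $\|\theta\|_2\le1$. Write $\theta_r=\chi_rs_r$ with $s_r\ge0$ and $|\chi_r|=1$, and note that $\chi_q=1$. The real matrix $A_{rl}=\operatorname{Re}(\bar\chi_rP_{rl}\chi_l)$ is symmetric and positive semidefinite.

Let $g,w\in\mathbb R^p$. Multiply the $r$th row of $S\theta=e_q$ by $g_r\bar\chi_r$, sum over $r$ and take real parts. This gives $g_q=g's+g'As\ge g's+g'As-w'Aw$. Hence

$$g_q\ge\sum_rg_rs_r-\sum_{r,l}|P_{rl}||D_{rl}|,\qquad D_{rl}=\tfrac12(g_rs_l+g_ls_r)-w_rw_l .\tag{S.1}$$

**Choice of test vectors.** Fix $\delta>0$. Let $x_r=x$ if $s_r>\delta$, and $x_r=9x/25$ otherwise. Put

$$g_r=s_r\max(s_r,9\delta)^{a-2},\qquad h_r=(g_rs_r)^{1/2},\qquad w_r=(1+x_r)^{1/2}h_r .$$

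We claim that

$$2|D_{rl}|\le x_rh_r^2+x_lh_l^2 .\tag{S.2}$$

If $s_rs_l=0$, then $D_{rl}=0$. So assume $s_r\ge s_l>0$, which gives $h_r\ge h_l$ and $x_r\ge x_l$. Define

$$y=\frac{2-a}4\log\frac{\max(s_r,9\delta)}{\max(s_l,9\delta)},\qquad y'=\frac12\log\frac{\min(s_r,9\delta)}{\min(s_l,9\delta)},\qquad u=\frac12\log\frac{h_r}{h_l}.$$

Since $\gamma=(2-a)/a$, we have $u=y/\gamma+y'$. Also $g_rs_l+g_ls_r=2h_rh_l\cosh2y$, and therefore

$$x_rh_r^2+x_lh_l^2\mp2D_{rl}=(w_r\pm w_l)^2-(h_r\pm h_l)^2\mp4h_rh_l\sinh^2y .\tag{S.3}$$

With the lower signs, (S.3) is non-negative because $w_r-w_l\ge h_r-h_l\ge0$.

For the upper signs, the definition of $\psi$ gives

$$\sinh^2y\le x\cosh^2(y/\gamma)\le x\cosh^2u/\cosh^2y' .$$

If $y>0$ and $s_l\le\delta$, then $s_r>9\delta$, so $y'\ge\log3$ and $\cosh y'\ge5/3$. In every case, then, $\sinh^2y\le x_l\cosh^2u$. It follows that $4h_rh_l\sinh^2y\le x_l(h_r+h_l)^2$. Since $(w_r+w_l)^2\ge(1+x_l)(h_r+h_l)^2$, this proves (S.2).

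**Conclusion.** We have $g_q\le s_q^{a-1}\le1$. By (S.1) and (S.2),

$$1\ge\sum_r\{1-(K-1)x_r\}h_r^2\ge\frac{16}{25}(9\delta)^{a-2}\sum_{s_r\le\delta}s_r^2 .$$

As $2-a\le2/3$, we obtain $\sum_{s_r\le\delta}s_r^2\le7\delta^{2-a}$.

Consequently at most $28\delta^{-a}$ of the $s_r$ lie in $(\delta/2,\delta]$. Summing over dyadic intervals gives

$$\#\{r:s_r>\delta\}\le28\delta^{-a}/(2^a-1)\le19\delta^{-a}.$$

Both stated bounds follow. Finally, the $k$th largest $s_r$ is at most $(19/k)^{1/a}\le10k^{-1/a}$, and $\sum_{k\le n}k^{-1/a}\le4n^{1-1/a}$. Hence $\theta\in\mathcal B$. ∎

## S.4 Proof of Proposition 3.2

The first lemma is what avoids a logarithmic loss at $K=9$.

**Lemma S.1.** If $K\le9$, every column $\theta$ of $\Theta^*$ satisfies

$$\sum_r|\theta_r|^{4/3}\sum_{l:\,|\theta_l|\le2^{-12}|\theta_r|}|S_{rl}|\le32 .$$

*Proof.* Apply (S.1) with $g_r=s_r^{1/3}$ and $w_r=(9/8)^{1/2}s_r^{2/3}$. Suppose that $s_r>0$ and $z=(s_l/s_r)^{1/3}\le1$. Then $D_{rl}=s_r^{4/3}F(z)$, where $F(z)=z(4-9z+4z^2)/8$. The identities

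$$1+z^4-16F(z)=(1-4z+z^2)^2,\qquad 1+z^4+16F(z)=(1-z)^2(1+10z+z^2)$$

show that $|D_{rl}|\le(s_r^{4/3}+s_l^{4/3})/16$. Summed against $|P_{rl}|$, these bounds total at most $\sum_rs_r^{4/3}$, because $K-1\le8$.

If $z\le1/16$, then $|F(z)|\le1/32$, so the bound on $|D_{rl}|$ has slack at least $s_r^{4/3}/32$. For such pairs $l\ne r$, and so $P_{rl}=S_{rl}$. By (S.1), the total slack weighted by $|P_{rl}|$ is at most $g_q\le1$. ∎

**The good event.** Batch $t$ is evaluated at no more than $p^5$ pairs $(u,v)$ of non-zero vectors. These pairs depend only on batches $t+1,\dots,t_*$. Let $\mathcal E$ be the event that every evaluation, in every batch, satisfies

$$|\hat S_t[u,v]-u^HS_Lv|\le\lambda_t\|u\|_2\|v\|_2 .$$

Applying Proposition 2.2 conditionally gives $\mathbb P(\mathcal E^c)\le\sum_{t\ge1}p^5p^{-(\tau+6)t}\le p^{-\tau}$. We work on $\mathcal E$. Since $G\le58\tau\log p$, we have $\lambda_t\le Ct^{3/2}\lambda$ and $t_*\ge c\lambda^{-2/3}$.

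The maps $\Pi$ and $\mathcal T_\delta$ are non-expansive in $\ell_2$. For scalars we also have

$$|\eta|\le\delta\quad\Longrightarrow\quad|\mathcal T_\delta(y+\eta)-y|\le2\min(|y|,\delta),\tag{S.4}$$

because $|\mathcal T_\delta(y+\eta)|\le|y|$ and $\mathcal T_\delta$ moves no point by more than $\delta$.

Fix $q$ and let $\theta=\Theta^*e_q$. Let $J$ be the largest integer with $2^{Ja/2}\le M$. Since $1\le M\le R^2\le p$, this $J$ is one of the candidates.

**Lemma S.2.** At each step of (4) with this $J$, we can write $\mathcal A_t(v)-Sv=z+z'$, where

$$\|z'\|_\infty\le\delta_J\le Ct^{3/2}\lambda M^{-\gamma},\qquad \|z\|_2\le C(t^{3/2}\sqrt\varepsilon+b)+\tfrac12\|v-\theta\|_2 .$$

*Proof.* For $j\ge0$, let $I_j=\{r:2^{-j-1}<|v_r|\le2^{-j}\}$. Since $v\in\mathcal B$, we have $|I_j|\le C2^{ja}$. Hence

$$\|v^{(j)}\|_2\le C2^{-j(1-a/2)}\quad(j\le J),\qquad \|v^{(j)}\|_1\le C2^{j(a-1)}\quad(j<J).$$

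As $1-a/2=\gamma a/2$, the bound on $\delta_J$ follows.

On $\mathcal E$, we have $\hat S_t[v^{(j)}]=Sv^{(j)}+\eta_j+(S_L-S)v^{(j)}$ with $\|\eta_j\|_\infty\le\delta_j$. Set $z'=\eta_J$, and for $j<J$ set

$$z_j=\mathcal T_{\delta_j}(Sv^{(j)}+\eta_j)-Sv^{(j)} .$$

By non-expansiveness, $\|z-\sum_{j<J}z_j\|_2\le b\sum_{j\le J}\|v^{(j)}\|_2\le Cb$. By (S.4),

$$|(z_j)_l|\le2\min\{|(Sv^{(j)})_l|,\ \delta_j\}.\tag{S.5}$$

Therefore

$$\Big\|\sum_{j<J}z_j\Big\|_2^2\le2\sum_{j\le k<J}\|z_j\|_1\|z_k\|_\infty\le C\lambda_t\sum_{j<J}2^{-j(1-a/2)}\|z_j\|_1 .\tag{S.6}$$

*The case $K>9$.* By (S.5), $\|z_j\|_1\le2K\|v^{(j)}\|_1\le C2^{j(a-1)}$. Here $3a/2-2=(1-2\gamma)a/2>0$. So (S.6) is at most $C\lambda_t2^{J(3a/2-2)}\le Ct^{3/2}\varepsilon$, as required.

*The case $K\le9$.* Now $a=4/3$ and $\varepsilon=\lambda$. Let $U_j=\{l:|\theta_l|>2^{-j-14}\}$. By Proposition 3.1, $|U_j|\le C2^{4j/3}$. Using (S.5) separately on and off $U_j$,

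$$\|z_j\|_1\le C\lambda_t2^j+2\sum_{r\in I_j}|v_r|\sum_{l\notin U_j}|S_{rl}| .$$

Consider first the indices $r\in I_j$ with $|\theta_r|\ge|v_r|/2$. For these, $2^{-j/3}|v_r|\le C|\theta_r|^{4/3}$, and $l\notin U_j$ implies $|\theta_l|\le2^{-12}|\theta_r|$. By Lemma S.1, their total contribution to $\sum_j2^{-j/3}\|z_j\|_1$ is at most $C$.

The remaining indices satisfy $|v_r|\le2|v_r-\theta_r|$. They contribute at most $4K|I_j|^{1/2}\|v-\theta\|_2$ to $\|z_j\|_1$.

Since $2^{2J/3}\le M\le1/\lambda$, the right side of (S.6) is at most

$$C\lambda_t\big(\lambda_t2^{2J/3}+1+2^{J/3}\|v-\theta\|_2\big)\le Ct^3\lambda+Ct^{3/2}\sqrt\lambda\,\|v-\theta\|_2\le Ct^3\lambda+\tfrac14\|v-\theta\|_2^2 .$$

Taking square roots completes the proof. ∎

**The thresholding bias.** Let $\delta=\lambda M^{-\gamma}$. We claim that

$$\sum_r\min(|\theta_r|,\delta)^2\le26\varepsilon.\tag{S.7}$$

There are three cases, according to which term attains the minimum in (5).

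- If $M=1/\lambda$, Proposition 3.1 bounds the sum by $26\delta^{2-a}=26\lambda^{2\gamma}=26\varepsilon$.
- If $M=R^{1/(1-\gamma)}$, the sum is at most $\delta\sum_r\min(|\theta_r|,\lambda)\le\delta R=\varepsilon$. This remains true with $\max(1,\lambda s_\lambda)$ in place of $R$.
- If $M=1+d\lambda$, the sum is at most $d\delta^2\le\varepsilon$.

**Contraction.** The argument of $\mathcal T_{\delta_J/K}$ in (4) equals

$$\theta-z'/K+\{(\mathbb I-S/K)(v-\theta)-z/K\}.$$

The eigenvalues of $S$ lie in $[1,K]$, and $\Pi\theta=\theta$ by Proposition 3.1. By non-expansiveness and (S.4), the next iterate $v^+$ satisfies

$$\|v^+-\theta\|_2\le(1-1/K)\|v-\theta\|_2+\|z\|_2/K+2\Big\{\sum_r\min(|\theta_r|,\delta_J/K)^2\Big\}^{1/2}.$$

Put $\rho=1-1/(2K)$. Lemma S.2 and (S.7) give

$$\|v^+-\theta\|_2\le\rho\|v-\theta\|_2+C(t^{3/2}\sqrt\varepsilon+b).$$

The initial error is at most one, so

$$\|v_{q,J}-\theta\|_2\le\rho^{t_*-2}+C\sum_{t\ge3}\rho^{t-3}(t^{3/2}\sqrt\varepsilon+b)\le C(\sqrt\varepsilon+b).$$

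Here we used $\rho^{t_*-2}\le C/t_*\le C\sqrt\lambda$. The left side is also at most $2$, so its square is at most $C(\varepsilon+b)$.

**Selection.** For every candidate $v$, the criterion in Step 2 is within $\lambda_2+b$ of

$$v^HSv-2\operatorname{Re}(e_q^Hv)=(v-\theta)^HS(v-\theta)-\Theta^*_{qq}.$$

Hence $\|\hat v_q-\theta\|_2^2\le K\|v_{q,J}-\theta\|_2^2+2(\lambda_2+b)\le C(\varepsilon+b)$. ∎

## S.5 Proof of Proposition 3.3

Let $u_q=\hat v_q-\Theta^*e_q$. Expanding $u_q^HSu_r$ gives

$$\Theta^*_{qr}=e_q^H\hat v_r+\hat v_q^He_r-\hat v_q^HS\hat v_r+u_q^HSu_r .$$

On $\mathcal E$, therefore,

$$|\hat\Theta_{qr}-\Theta^*_{qr}|\le\lambda_1+b+K\|u_q\|_2\|u_r\|_2\le C(\varepsilon+b),$$

which proves (a). Part (b) follows from the triangle inequality. After thresholding, the error matrix is Hermitian, vanishes off $\mathcal M$ and has entries of modulus at most $2\Delta$. This gives (c). ∎

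## S.6 Proof of Proposition 4.1

We first realise factor models as spectra of point processes.

**Lemma S.3.** Let $\underline kL\ge13K$ and $\Lambda=2\pi\underline k$. There are a constant $c_0$ with $c_0^2\le40/(\Lambda L)$ and a stationary process $\xi$ with $|\xi|\le1$ that have the following property. Let $W$ be a non-negative matrix with $p$ rows, at most two non-zero entries in each row, and $|||WW'|||_\infty\le K-1$. Let $\xi_j$ be independent copies of $\xi$. Then the Cox process with intensities

$$\Lambda\Big\{1+c_0\sum_jW_{rj}\xi_j(t)\Big\},\qquad r=1,\dots,p,$$

has $S=S_L=\underline k(\mathbb I+WW')$, and satisfies B1–2 with $\nu=200K$.

*Proof.* Divide the real line into intervals of length $L$, with a uniformly distributed offset. Independently on each interval, let $\xi(t)=\cos(2\pi Ft/L+\varphi)$. The phase $\varphi$ is uniform. Independently of it, $F=f$ with probability $\pi_0$ and $F=f+1$ otherwise. Then $\xi$ is stationary and centred, with covariance

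$$\varrho(t)=\tfrac12(1-|t|/L)_+\,\mathbb E\cos(2\pi Ft/L).$$

Put $H_k(n)=\int_{-1}^1(1-|s|)^k\cos(2\pi ns)\,ds$. For $k=1,2$,

$$\int(1-|t|/L)^{k-1}e^{-i\omega t}\varrho(t)\,dt=\frac L4\,\mathbb E\{H_k(F-f)+H_k(F+f)\}.$$

We have $H_1(0)=1$ and $H_2(0)=2/3$. For integers $n\ne0$, we have $H_1(n)=0$ and $H_2(n)=(\pi n)^{-2}$. So the expectation is $\pi_0$ for $k=1$. For $k=2$ it is $\pi_0A+(1-\pi_0)B$, where

$$A=\tfrac23+(2\pi f)^{-2},\qquad B=\pi^{-2}+\{\pi(2f+1)\}^{-2}.$$

Both $A$ and $B$ lie in $(1/10,1)$. We may therefore choose $\pi_0\in(1/10,1)$ so that the two expectations agree. Set $c_0^2=4/(\pi_0\Lambda L)$.

Each row of $W$ sums to at most $\sqrt{2K}$, and $2Kc_0^2<1$, so the intensities lie in $[0,2\Lambda]$. The covariance density is $\Lambda^2c_0^2\varrho(t)WW'$. This gives $S=S_L=\underline k(\mathbb I+WW')$, and hence B1.

For B2, let $\|v\|_2=1$ and write $v^HX=Y_1+Y_2$, where $Y_1$ is the conditional mean given the $\xi_j$. Then $Y_1=\sum_j(v^HW)_jZ_j$ with independent centred variables satisfying $|Z_j|^2\le40\underline k$. Hence $\mathbb E|Y_1|^4\le3(40K\underline k)^2$.

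Conditionally on the $\xi_j$, $Y_2$ is a compensated Poisson integral. Its variance is at most $2\underline k$, and its fourth cumulant is at most $\underline k/(\pi L)\le\underline k^2$. Hence $\mathbb E|Y_2|^4\le13\underline k^2$. Altogether,

$$\mathbb E|v^HX|^4\le8(4800K^2+13)\underline k^2\le(200K)^2\underline k^2 .\qquad∎$$

**The layered chain.** Let $K\ge9$, and let $u_0$ attain the maximum defining $\psi(\gamma)$. Put $\beta=e^{2u_0}$ and $\alpha=1/\{2\sinh(\gamma u_0)\}$. By (3),

$$\alpha^2(\beta^{-1}+2+\beta)=K-1,\qquad 1+2\alpha^2=\alpha^2(\beta^\gamma+\beta^{-\gamma}).\tag{S.8}$$

There are layers $0,\dots,n$ and factors $0,\dots,n$. Layer $j$ has $\lfloor\beta^{2j}\rfloor$ components. Each has loading $\alpha\beta^{-j}$ on factor $j$ and, if $j\ge1$, on factor $j-1$. These loadings form $W$. We call the single component of layer $0$ the root.

Column $j$ of $W$ sums to at most $\alpha(\beta^j+\beta^{j+1})$. By (S.8), every row of $WW'$ then sums to at most $K-1$, and Lemma S.3 applies. The last column sums to at most $\alpha\beta^n$, and we shall use this spare capacity in Section S.7.

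Let $\varpi_j=\lfloor\beta^{2j}\rfloor\beta^{-2j}\in(1-\beta^{-2j},1]$. With the convention $e_{-1}=0$,

$$W'W=\alpha^2\sum_{j=0}^n\varpi_j(e_{j-1}+e_j)(e_{j-1}+e_j)' .$$

So $\mathbb I+W'W$ is tridiagonal. In the semidefinite order it is at most the tridiagonal matrix with diagonal entries $1+2\alpha^2$ and off-diagonal entries $\alpha^2$. By (S.8), the determinant of the latter is

$$\alpha^{2(n+1)}\sum_{k=0}^{n+1}\beta^{\gamma(n+1-2k)}\le C\alpha^{2n}\beta^{\gamma n}.$$

Put $Q=(\mathbb I+W'W)^{-1}$. Cramer's rule and $\prod_{j\ge1}(1-\beta^{-2j})>0$ give

$$|Q_{0n}|=\frac{\alpha^{2n}\prod_{j=1}^n\varpi_j}{\det(\mathbb I+W'W)}\ge c\beta^{-\gamma n}.\tag{S.9}$$

Finally, $\underline k\Theta^*W=WQ$. Read this identity in the row of the root and the column of factor $n$. It shows that the entries of $\underline k\Theta^*$ between the root and layer $n$ sum to $\beta^nQ_{0n}$. These entries are equal by symmetry, so each has modulus at least $c\beta^{-n(1+\gamma)}$. ∎

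## S.7 Proof of Proposition 4.2

Put $\zeta=\lambda/\sqrt{160K}$. Using Lemma S.3, we construct a null process and alternatives indexed by a set $H$ of $h$ components. Under the null, a set $V$ of components has non-zero loadings, and the others are independent Poisson processes of rate $\Lambda$. Under an alternative, the components in $H\subseteq V^c$ also receive loadings.

**First construction.** Let $K>9$, and let $n\ge0$ satisfy $\beta^n\le1/\zeta$. The null consists of two independent layered chains of depth $n$, with roots $q$ and $q'$. Thus $\Theta^*_{qq'}=0$ and $|V|\le C\beta^{2n}$.

Under an alternative, $h=\lfloor\beta^n/\zeta\rfloor$ further components each receive loading $\alpha\zeta$ on the last factor of both chains. Each of these two columns now sums to at most $2\alpha\beta^n$, so the row-sum bounds on $V$ remain valid. A row of $WW'$ indexed by $H$ sums to at most $4\alpha^2\zeta\beta^n\le K-1$. Hence Lemma S.3 applies.

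The new components add $\sigma ww'$ to $W'W$, where $w$ is the indicator vector of the two last factors and

$$\sigma=h\alpha^2\zeta^2\in[\alpha^2\zeta\beta^n/2,\ \alpha^2].$$

We have $\underline k\Theta^*=\mathbb I-W(\mathbb I+W'W)^{-1}W'$. The Sherman–Morrison formula, (S.9) and $Q_{nn}\le1$ give

$$\underline k\Theta^*_{qq'}=\frac{\alpha^2\sigma Q_{0n}^2}{1+2\sigma Q_{nn}}\ge c\lambda\beta^{n(1-2\gamma)}.\tag{S.10}$$

We next check membership of the class. Under either hypothesis, a column $\theta$ of $\underline k\Theta^*$ has at most $|V|+h\le C_1\beta^n/\lambda$ non-zero entries. By Proposition 3.1, $\|\theta_V\|_1\le40|V|^{(1-\gamma)/2}$.

The block of $S/\underline k$ indexed by $V^c$ is $\mathbb I+2\alpha^2\zeta^2\mathbf 1_H\mathbf 1_H'$, with $H$ empty under the null. Its inverse has absolute column sums at most $2$. Solving for $\theta_{V^c}$ in terms of $\theta_V$ gives $\|\theta_{V^c}\|_1\le2(1+K\|\theta_V\|_1)$. After enlarging $C_1=C_1(K)\ge2$, we thus have $\|\theta\|_1\le C_1\beta^{n(1-\gamma)}$.

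Suppose that $M\ge C_1^2$, and take the largest $n$ with $\beta^n\le M/C_1^2$. Then $\beta^n\le1/\zeta$. Since $M\ge2$, we have $d\lambda\ge M/2$, and so $C_1\beta^n/\lambda\le d$. Also $C_1\beta^{n(1-\gamma)}\le M^{1-\gamma}\le R$. All the processes therefore belong to $\mathcal P(K,d,R)$, and (S.10) is at least $c\varepsilon$.

**Second construction.** If $K\le9$ or $M<C_1^2$, then $\varepsilon\le C\lambda$. Use a single factor, with $V=\{1\}$ and $h=1$. Component $1$ has loading $\alpha_0=\sqrt{K-1}/2$. Under the alternative $H=\{r\}$, component $r$ has loading $\alpha_0\zeta$.

These processes belong to $\mathcal P(K,2,2)$. The entry $\Theta^*_{1r}$ vanishes under the null, while under the alternative

$$\underline k|\Theta^*_{1r}|=\frac{\alpha_0^2\zeta}{1+\alpha_0^2(1+\zeta^2)}\ge c\varepsilon .$$

**The hypotheses cannot be distinguished.** In both constructions, $h$ and $|V|$ are at most $C\zeta^{-2}\le Cp^{1/3}$. In particular $|V^c|\ge p/2$ for large $p$. The loadings of each component in $H$ sum to at most $\sqrt K\zeta$.

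Reveal all factor paths to the statistician, which can only increase the total variation distance. These paths have the same law under every hypothesis. Given the paths, the components are independent Poisson processes. Membership of $H$ changes an intensity from $\Lambda$ to $\Lambda\{1+\eta(t)\}$, where $|\eta|\le c_0\sqrt K\zeta$. Under the null, the likelihood ratio of one such component has conditional mean one and conditional second moment

$$\exp\Big(\Lambda\sum_{\text{trials}}\int_0^L\eta(t)^2\,dt\Big)\le\exp(40Km\zeta^2)=p^{1/4}.$$

Let $H$ and $H'$ be independent uniform $h$-subsets of $V^c$, and let $\mathcal L$ be the likelihood ratio of the uniform mixture of alternatives. By conditional independence, $\mathbb E_0\mathcal L^2\le\mathbb E\,p^{|H\cap H'|/4}$.

The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence

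$$\mathbb E_0\mathcal L^2\le(1+2hp^{-3/4})^h\le\exp(Cp^{-1/12}).$$

For $p\ge p_0$, the total variation distance between the null and the mixture is therefore at most $1/3$. Every test then errs with probability at least $1/3$ under the null or under some alternative.

Decrease $c$ so that each alternative has an entry with $\underline k|\Theta^*_{qr}|\ge2c\varepsilon$ that vanishes under the null. For (a), use the test that rejects when some entry vanishing under the null has $\underline k|\tilde\Theta_{qr}|\ge c\varepsilon$. For (b), use the test that rejects when the estimated graph has an edge that is absent under the null. In each case an error of the test implies the stated failure of the estimator. ∎
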